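# When is marginal maximum likelihood efficient for a semi-Markov model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a parametric model for a semi-Markov process. The parameter can be estimated by maximum likelihood, or by maximizing the marginal (pairwise) likelihood built from the stationary law of one transition. We determine the models in which the second estimator is efficient. Two conditions are necessary and sufficient. The stationary law of the embedded chain must vary, locally, independently of the odds ratios and of the inter-arrival time distribution. The marginal scores must span an invariant subspace of the asymptotic covariance operator. The first condition alone characterizes the models whose local Kullback–Leibler functional recovers a correctly specified stationary law, however the dependence is misspecified. We also give a sharp bound for the loss of efficiency. For reversible chains with one marginal parameter, efficiency forces the autocorrelation of the score to solve an explicit differential equation. With this we classify the efficient reversible models whose marginals form a natural exponential family. We also construct efficient models with logistic and Cauchy marginals.

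*AMS Subject Classification:* Primary: 62M05; secondary: 62F12, 62E10.

## 1. Introduction

For independent random vectors, Lindsay [15] and Cox and Reid [4] study estimators that maximize products of low-dimensional densities. A survey is Varin, Reid and Firth [20]. Such estimators usually lose information, but not always. Mardia, Kent, Hughes and Taylor [16] explain a number of efficient cases through closed exponential families, and Kenne Pagui, Salvan and Sartori [11] give a criterion in terms of the score. For time series, Davis and Yau [6] show that the pairwise estimator is efficient in the Gaussian autoregressive model of order one. Hjort and Varin [10] obtain its asymptotic distribution for Markov chains and find small losses in many examples.

Müller, Schick and Wefelmeyer [18] treat misspecified semi-Markov models and introduce three marginal maximum likelihood estimators in their Remarks 5–7. In Remark 6 they argue heuristically that the pairwise estimator is always efficient, since the transition distribution determines the stationary law. The variances in [10] already show that this cannot hold in general. Here we ask for which models it does hold. The answer turns out to be tied to the behavior of the ordinary maximum likelihood estimator under misspecification.

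Let $(X_j,T_j)$, $j\ge0$, be the Markov renewal process of a semi-Markov process with state space $E$. We observe the $N$ jumps up to time $n$. The embedded chain $X_0,X_1,\dots$ is stationary with transition distribution $Q(x,dy)$. The inter-arrival time $U_j=T_j-T_{j-1}$ is positive with finite mean, and has conditional distribution $R(x,y,du)$ given $(X_{j-1},X_j)=(x,y)$. As in [18], let $P_1$, $P_2$, $P_3$ be the laws of $X_0$, $(X_0,X_1)$, $(X_0,X_1,U_1)$, and let $\mathbb P_1$, $\mathbb P_2$, $\mathbb P_3$ be their empirical versions.

In *Model S*, the kernels $Q$ and $R$ have densities $q_\vartheta$ and $r_\vartheta$ with respect to $\sigma$-finite measures $\mu$ and $\nu$, with $\vartheta$ in an open set $\Theta\subset\mathbb R^d$. Let $p_\vartheta$ be the stationary density, and set
$$s_\vartheta=q_\vartheta r_\vartheta,\qquad p_{2\vartheta}(x,y)=p_\vartheta(x)q_\vartheta(x,y),\qquad p_{3\vartheta}=p_{2\vartheta}r_\vartheta .$$
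The maximum likelihood estimator $\hat\vartheta_S$ is based on $\mathbb P_3[\log s_\vartheta]$. The *marginal maximum likelihood estimators* $\hat\vartheta_1$, $\hat\vartheta_2$, $\hat\vartheta_3$ are based on $\mathbb P_1[\log p_\vartheta]$, $\mathbb P_2[\log p_{2\vartheta}]$, $\mathbb P_3[\log p_{3\vartheta}]$. We call the model *marginally efficient* if $\hat\vartheta_3$ is efficient at every $\vartheta$.

In *Model Q* the kernel $R$ is left unspecified. Everything below applies to it after deleting $u$ and $r_\vartheta$. Then $\hat\vartheta_3$ becomes $\hat\vartheta_2$, and $\hat\vartheta_S$ becomes the partial maximum likelihood estimator.

In Section 2 we calculate the loss of $\hat\vartheta_3$, bound it sharply, and characterize efficiency at a point. These results are counterparts of those of Kruskal [13] and Bloomfield and Watson [3] for least squares. The operators we use appear in Kessler, Schick and Wefelmeyer [12].

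In Section 3 we show that a marginally efficient model is locally a product. One factor is a family of stationary laws, and the other is a family of odds ratios and inter-arrival time distributions. Orthogonality of marginals and odds ratios is classical; see Barndorff-Nielsen [2] and, for the construction of such Markov chains, Sei [19]. Fitzmaurice and Laird [7] use it to obtain robust estimators for binary vectors. We prove that the product structure is also necessary for robustness. This converse is in the spirit of the one of Gourieroux, Monfort and Trognon [9] for means.

In Section 4 we determine marginally efficient reversible models explicitly. Section 5 has examples and comments.

## 2. Characterization of efficient marginal estimators

Write $\sigma=\partial_\vartheta\log s_\vartheta$ for the score and $\ell=\partial_\vartheta\log p_\vartheta$ for the *marginal score*. Set
$$I=P_3[\sigma\sigma^\top],\qquad I_1=P_1[\ell\ell^\top].$$
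The matrix $I_1$ may be singular. Let $L_{2,0}$ be the space of centered functions in $L_2(P_1)$. We suppress $\vartheta$ when it is fixed. The following assumption is in force throughout.

**Assumption 1.** The densities $s_\vartheta$ and $p_\vartheta$ are positive and twice continuously differentiable in $\vartheta$. At each $\vartheta$:

1. The matrix $I$ is nonsingular.
2. The norm $\|Q\|$ of $Q$ on $L_{2,0}$ is less than one.
3. For $\eta$ in a convex neighborhood $B_0$ of $\vartheta$, the first two derivatives of $\log s_\eta(x,y,u)$, $\log p_\eta(x)$ and $\log p_\eta(y)$ are bounded by a function $F(x,y,u)\ge1$ for which $F^3\sup_{\eta\in B_0}p_{3\eta}$ is integrable.

Both state marginals of $p_{3\vartheta}$ equal $p_\vartheta$. Differentiation under the integral gives
$$E(\sigma\mid X_0)=0,\qquad E(\ell(X_0)+\sigma\mid X_1)=\ell(X_1). \tag{2.1}$$
It also gives $P_3[\dot\sigma]=-I$ and $P_1[\dot\ell]=-I_1$ for the matrices of second derivatives.

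Let $G=\sum_{i\ge0}Q^i$ be the potential on $L_{2,0}$, and let $G^*$ be its adjoint. For $f\in L_{2,0}$ set
$$Af(x,y)=Gf(y)-QGf(x)=f(x)+Gf(y)-Gf(x),\qquad Cf=Gf+G^*f-f .$$
Here $Af$ is the martingale increment of Gordin [8]. From $QGf=Gf-f$ we get
$$P_2[Af\,Ah]=P_1[Gf\,Gh]-P_1[QGf\,QGh]=P_1[f\,Ch]. \tag{2.2}$$
Thus $P_1[fCf]$ is the asymptotic variance of $N^{1/2}\mathbb P_1[f]$. Since $\|Q\|<1$, equation (2.2) also shows that $A$ and $C$ are injective.

By (2.1),
$$P_3[\sigma Af]=E[(\ell(X_1)-\ell(X_0))Gf(X_1)]=P_1[\ell f]. \tag{2.3}$$
Comparing (2.2) and (2.3), we see that for $c\in\mathbb R^d$,
$$c^\top\sigma=Ah\quad\text{implies}\quad c^\top\ell=Ch. \tag{2.4}$$

Call a function of $(x,y,u)$ *additive* if it equals $f(x)+g(y)$ almost everywhere, for some measurable $f$ and $g$.

**Lemma 1.** *If $v=f(x)+g(y)$ is in $L_2(P_2)$, then $f$ and $g$ are in $L_2(P_1)$. If also $E(v\mid X_0)=0$, then $v=Ah$ for some $h\in L_{2,0}$.*

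*Proof.* Let $f_t$ and $g_t$ be $f$ and $g$ clipped to $[-t,t]$. Clipping is odd and has Lipschitz constant one, so $|f_t(x)+g_t(y)|\le|v|$. Hence
$$(1-\|Q\|)(\operatorname{Var}f_t+\operatorname{Var}g_t)\le P_2[v^2].$$
By Fatou's lemma, $f(x)-f(x')$ is in $L_2(P_1\otimes P_1)$. Therefore $f\in L_2(P_1)$, and likewise $g$. If $E(v\mid X_0)=0$, then $f=-Qg$ and $v=A(g-Qg)$. ∎

For $k>0$ let $\hat\vartheta^{(k)}$ be a consistent root of $\mathbb P_3[k\sigma_\vartheta]+\mathbb P_1[\ell_\vartheta]=0$. Then $\hat\vartheta^{(1)}=\hat\vartheta_3$. For integer $k$ this is, up to boundary terms, the marginal likelihood equation for blocks of $k$ transitions. If $I_1$ is nonsingular, we also allow $k=0$, which gives $\hat\vartheta_1$.

We standardize with $N^{1/2}$, so the mean inter-arrival time drops out. The efficient influence function is then $I^{-1}\sigma$, and the efficient covariance matrix is $I^{-1}$; see Sections 3 and 5 of [18]. Set
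$$\delta=A\ell-I_1I^{-1}\sigma .$$
Let $\tau$ be the smallest nonnegative number with $P_2[A\ell\,A\ell^\top]\le\tau I_1$. This is the largest integrated autocorrelation time of a marginal score, and $\tau\le\|C\|$.

**Theorem 1.** *The vector $N^{1/2}(\hat\vartheta^{(k)}-\vartheta)$ is asymptotically normal with covariance matrix*
$$\Sigma_k=I^{-1}+(kI+I_1)^{-1}P_3[\delta\delta^\top](kI+I_1)^{-1}. \tag{2.5}$$
*For $k>0$,*
$$\Sigma_k\le\Big(1+\frac{\tau^2}{4k(k+\tau)}\Big)I^{-1}. \tag{2.6}$$
*For each $k>0$ and each positive transition matrix on at least two states, some one-parameter Model Q through this matrix gives equality in (2.6), with $\tau=\|C\|$.*

*Proof.* The envelope $F$ gives a locally uniform law of large numbers for the derivative of the estimating function. The limit at $\vartheta$ is $-(kI+I_1)$. Hence consistent roots exist, and Taylor expansion applies to them.

The sums $\sum_{j\le N}\ell(X_{j-1})$ and $\sum_{j\le N}A\ell(X_{j-1},X_j)$ differ by $G\ell(X_0)-G\ell(X_N)$. This is $o_p(N^{1/2})$ by stationarity and square integrability. So $\hat\vartheta^{(k)}$ has influence function
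$$(kI+I_1)^{-1}(k\sigma+A\ell)=I^{-1}\sigma+(kI+I_1)^{-1}\delta .$$
This is a martingale increment, and $N/n$ has a positive constant limit. Asymptotic normality follows. By (2.3) we have $P_3[\delta\sigma^\top]=0$, which gives (2.5).

After a linear change of parameter, $I$ is the identity matrix and $I_1$ is diagonal. Then
$$P_3[\delta\delta^\top]=P_2[A\ell\,A\ell^\top]-I_1^2\le\tau I_1-I_1^2 .$$
On $t\ge0$, the function $(\tau t-t^2)/(k+t)^2$ has maximum $\tau^2/(4k(k+\tau))$, attained at $t_*=k\tau/(2k+\tau)$. This proves (2.6).

For equality, let $f$ be a unit eigenfunction of $C$ with eigenvalue $\tau=\|C\|$. The functions $h(x,y)$ with $E(h\mid X_0)=E(h\mid X_1)=0$ form a space of dimension $(|E|-1)^2$, orthogonal to the range of $A$. Choose such an $h$ with norm one, and set
$$\sigma=t_*^{1/2}\tau^{-1}Af+(1-t_*/\tau)^{1/2}h,\qquad q_\vartheta=q(1+\vartheta\sigma).$$
At $\vartheta=0$ we have $I=1$, and $\ell=t_*^{1/2}f$ by (2.2) and (2.3). Hence $I_1=t_*$ and $P_2[\delta^2]=\tau t_*-t_*^2$. ∎

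The efficiency of $\hat\vartheta_3$ is therefore at least $4(1+\tau)/(2+\tau)^2$. At a parameter value where the $X_j$ are independent, the worst case is $8/9$. For two states with switching probability $\varepsilon$, the worst case is $4\varepsilon/(1+\varepsilon)^2$, which can be arbitrarily small.

Formula (2.5) also shows that all the marginal estimators are efficient together or not at all. In particular, if $I_1$ is nonsingular, the pairwise estimator is efficient exactly when $\hat\vartheta_1$, which ignores the dependence, is efficient.

Let us now see what $\delta=0$ means for the model. Let $\mathcal L$ be the span of the components of $\ell$, and set
$$\mathcal M=\{c\in\mathbb R^d:c^\top\sigma\text{ is additive}\},\qquad \mathcal D=\{c\in\mathbb R^d:c^\top\ell=0\}.$$
By Lemma 1 and (2.3), these two spaces are orthogonal for the inner product $c^\top Ic'$. We say that the model *splits* at $\vartheta$ if $\mathcal M+\mathcal D=\mathbb R^d$.

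**Theorem 2.** *The following are equivalent.*

(a) *The estimator $\hat\vartheta_3$ is efficient at $\vartheta$.*

(b) *For some matrix $H$ and some $g\in L_2(P_1)^d$,*
$$\ell(x)=H\sigma(x,y,u)+g(x)-g(y)\quad\text{almost everywhere}.$$

(c) *The model splits at $\vartheta$, and $C\mathcal L\subset\mathcal L$.*

*Proof.* By (2.5), statement (a) says that $\delta=0$. Since $\delta$ is the residual of $A\ell$ after projection on $\sigma$, this means $A\ell=H\sigma$ for some $H$, necessarily $H=I_1I^{-1}$. Then (b) holds with $g=G\ell$. Conversely, conditioning (b) on $X_0$ gives $\ell=g-Qg$, and hence $A\ell=H\sigma$.

Suppose that $A\ell=H\sigma$. Then $A\mathcal L$ consists of additive scores. Since $A$ is injective, $\dim\mathcal M\ge\dim\mathcal L=d-\dim\mathcal D$, so the model splits. The inclusion $C\mathcal L\subset\mathcal L$ follows from (2.4).

Suppose that (c) holds, and let $f\in\mathcal L$. Then $Cf=c^\top\ell$ for some $c$, and by splitting we may take $c\in\mathcal M$. Lemma 1 gives $c^\top\sigma=Ah$, and (2.4) gives $Ch=Cf$. Thus $h=f$ and $Af=c^\top\sigma$. This proves (a). ∎

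## 3. Product models

Splitting is a condition at one point. We now show what it means when it holds at all points. In this section we add the following assumption, which is automatic for discrete spaces.

**Assumption 2.** The states and the inter-arrival times range over separable metric spaces, and $\mu$ and $\nu$ are locally finite with full support. The functions $s_\vartheta$, $p_\vartheta$, $\sigma_\vartheta$, $\ell_\vartheta$ are continuous in $(x,y,u)$.

Fix $x_0$ and $u_0$ and set
$$\omega_\vartheta(x,y,u)=\frac{s_\vartheta(x,y,u)\,s_\vartheta(x_0,x_0,u_0)}{s_\vartheta(x,x_0,u_0)\,s_\vartheta(x_0,y,u_0)} .$$
Two parameters have the same $\omega$ exactly when the logarithm of the ratio of their densities $s$ is additive. Equivalently, they have the same $R$ and the same *odds ratios* $q(x,y)q(x',y')/(q(x,y')q(x',y))$. By continuity,
$$\mathcal M=\{c:c^\top\partial_\vartheta\log\omega_\vartheta\equiv0\},\qquad \mathcal D=\{c:c^\top\partial_\vartheta\log p_\vartheta\equiv0\}. \tag{3.1}$$

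We call the model a *local product* if each parameter has a neighborhood with smooth coordinates $(\alpha,\beta)$, ranging over a box, in which $p$ depends only on $\alpha$ and $\omega$ only on $\beta$. One of the two coordinates may be absent.

Now let the dependence be misspecified. Suppose $(X_0,X_1,U_1)$ has a law $P'$ under which $X_0$ and $X_1$ both have density $p_\vartheta$, and $P'[F]<\infty$. Nothing else is assumed about $P'$. The *Kullback–Leibler functional on $B\subset B_0$* is the set of maximizers of $P'[\log(s_\eta/s_\vartheta)]$ over $\eta\in B$. This is the target of the maximum likelihood estimator restricted to $B$.

We call the model *marginally robust* if each $\vartheta$ has arbitrarily small open neighborhoods $B$ with the following property: for every such $P'$, every maximizer $\eta$ on $B$ has $p_\eta=p_\vartheta$.

**Theorem 3.** *The following are equivalent.*

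(a) *The model splits at every $\vartheta$.*

(b) *The model is a local product.*

(c) *The model is marginally robust.*

*Hence a model is marginally efficient if and only if it is a local product and $C\mathcal L\subset\mathcal L$ at every $\vartheta$.*

*Proof.* Assume (a) and fix $\vartheta$. By (3.1) we can choose points $x_i$ for which the gradients of $\log p_\vartheta(x_i)$ form a basis of the Euclidean orthogonal complement of $\mathcal D$. Likewise we can choose points $z_j$ for which the gradients of $\log\omega_\vartheta(z_j)$ form a basis of the complement of $\mathcal M$. Set
$$\alpha(\eta)=(\log p_\eta(x_i))_i,\qquad \beta(\eta)=(\log\omega_\eta(z_j))_j .$$
Since $\mathbb R^d=\mathcal M\oplus\mathcal D$, these are coordinates near $\vartheta$.

At a nearby $\eta$, relation (3.1) gives $\mathcal D_\eta\subset\ker\dot\alpha(\eta)$ and $\mathcal M_\eta\subset\ker\dot\beta(\eta)$. The dimensions of the two kernels add up to $d$. By (a), so do those of $\mathcal D_\eta$ and $\mathcal M_\eta$. Both inclusions are therefore equalities. Thus $\partial_\beta p=0$ and $\partial_\alpha\omega=0$ on a box, which is (b).

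Assume (b). Let $B\subset B_0$ be a box around $\vartheta=(\alpha,\beta)$, and let $(\alpha',\beta')$ be a maximizer for $P'$. The function $v=\log(s_{\alpha\beta'}/s_{\alpha'\beta'})$ is additive and bounded by a multiple of $F$. By Lemma 1, applied at $(\alpha,\beta')$, its two summands are integrable for $p_\alpha$. Since $P'$ and $P_{3,\alpha\beta'}$ have the same state marginals,
$$P'[v]=P_{3,\alpha\beta'}[v].$$
The left side is at most zero, because $(\alpha',\beta')$ is a maximizer. The right side is an average of Kullback–Leibler divergences. Hence $s_{\alpha\beta'}=s_{\alpha'\beta'}$, and the stationary densities agree. This proves (c).

Assume (c). Let $h$ be bounded with $E(h\mid X_0)=E(h\mid X_1)=0$. For small $\varepsilon$ the law $P'=(1+\varepsilon h)P_3$ has the required marginals. Choose $B$ inside a ball on which the Hessian of $\eta\mapsto P_3[\log(s_\eta/s_\vartheta)]$ is uniformly negative definite. For small $\varepsilon$ the same is true with $P'$ in place of $P_3$.

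The implicit function theorem gives a root $\eta(\varepsilon)\in B$ of $P'[\sigma_\eta]=0$ with $\eta(0)=\vartheta$ and $\eta'(0)=I^{-1}P_3[h\sigma]$. By concavity this root is the maximizer. Then (c) gives $p_{\eta(\varepsilon)}=p_\vartheta$, so that $\eta'(0)\in\mathcal D$. Consequently,
$$P_3[h\,c^\top\sigma]=0\quad\text{whenever $c$ is $I$-orthogonal to }\mathcal D. \tag{3.2}$$

Let $\phi_x$ and $\psi_u$ be the uniform densities on small balls around $x$ and $u$, and define $h$ by
$$hp_{3\vartheta}=\phi_x\otimes\phi_y\otimes\psi_u+\phi_{x_0}\otimes\phi_{x_0}\otimes\psi_{u_0}-\phi_x\otimes\phi_{x_0}\otimes\psi_{u_0}-\phi_{x_0}\otimes\phi_y\otimes\psi_{u_0}.$$
Both state marginals of the right side vanish. The function $h$ is bounded, since $p_{3\vartheta}$ is positive and continuous. Letting the balls shrink in (3.2), we get $c^\top\partial_\vartheta\log\omega_\vartheta(x,y,u)=0$. So the $I$-orthogonal complement of $\mathcal D$ lies in $\mathcal M$, which is (a).

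The last assertion now follows from Theorem 2. ∎

## 4. Reversible models

In a product model, the scores for $\beta$ are orthogonal both to the scores for $\alpha$ and to $A\ell$. Such a model is therefore marginally efficient exactly when all its submodels with fixed $\beta$ are. In these submodels $R$ does not vary.

For a one-dimensional marginal parameter it thus remains to study Model Q with a real parameter $\alpha$ and $I_1>0$. We let $\alpha$ range over an open interval containing $0$, and assume that the chain is reversible for each $\alpha$. Let $\lambda_\alpha\in(-1,1)$ be the correlation of $\ell_\alpha(X_0)$ and $\ell_\alpha(X_1)$.

**Theorem 4.** *The model is marginally efficient if and only if, for some continuous function $\kappa$,*
$$p_{2\alpha}(x,y)=p_{20}(x,y)\exp\int_0^\alpha\kappa_t\,(\ell_t(x)+\ell_t(y))\,dt\quad\text{almost everywhere}. \tag{4.1}$$
*In this case $\kappa_\alpha=1/(1+\lambda_\alpha)$, and*
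$$\frac{\lambda_\alpha}{(1-\lambda_\alpha)^2}=\frac{\lambda_0}{(1-\lambda_0)^2}\exp\int_0^\alpha\frac{P_{1t}[\ell_t^3]}{P_{1t}[\ell_t^2]}\,dt. \tag{4.2}$$

*Proof.* By reversibility, $C=(1+Q)(1-Q)^{-1}$. If the model is marginally efficient, then $A\ell=H\sigma$ with $H>0$, and $C\ell=H\ell$ by (2.4). Hence $Q\ell=\lambda\ell$ and $H=(1+\lambda)/(1-\lambda)$. It follows that
$$\sigma(x,y)=\frac{\ell(y)-\lambda\ell(x)}{1+\lambda},\qquad \partial_\alpha\log p_{2\alpha}(x,y)=\frac{\ell(x)+\ell(y)}{1+\lambda}.$$
Integration gives (4.1).

Conversely, (4.1) implies
$$\sigma(x,y)=(2\kappa-1)\ell(x)+\kappa(\ell(y)-\ell(x)).$$
Here $\kappa\neq1/2$, since otherwise (2.1) would give $Q\ell=\ell$. So condition (b) of Theorem 2 holds.

To prove (4.2), differentiate $\lambda I_1=P_2[\ell(x)\ell(y)]$ and $I_1=P_1[\ell^2]$. With reversibility and $Q\ell=\lambda\ell$ we obtain
$$(\lambda I_1)'=2\lambda P_1[\dot\ell\ell]+2\kappa\lambda P_1[\ell^3],\qquad I_1'=2P_1[\dot\ell\ell]+P_1[\ell^3].$$
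Therefore
$$\lambda'=\frac{\lambda(1-\lambda)}{1+\lambda}\,\frac{P_1[\ell^3]}{P_1[\ell^2]} .$$
The derivative of $\lambda/(1-\lambda)^2$ is $\lambda'(1+\lambda)/(1-\lambda)^3$. So $\lambda/(1-\lambda)^2$ solves a linear differential equation, whose solution is (4.2). ∎

Since $\lambda/(1-\lambda)^2$ is strictly increasing on $(-1,1)$, the marginal family and the single number $\lambda_0$ determine the exponential factor in (4.1). In the next two theorems they determine the whole model.

**Theorem 5.** *Let $E\subset\mathbb R$ and $p_\alpha(x)=p_0(x)e^{\alpha x-\psi(\alpha)}$. For each $\lambda_0$ there is at most one reversible, marginally efficient model with these stationary densities. For $\lambda_0=0$ it makes the $X_j$ independent. Such a model with $\lambda_0\ne0$ exists on some interval around $0$ if and only if the family is, up to an affine transformation, normal, Poisson, gamma, binomial or negative binomial.*

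*Proof.* Here (4.2) says that $\lambda_\alpha/(1-\lambda_\alpha)^2$ is a constant multiple of $\psi''(\alpha)$. In particular, $\lambda$ is smooth. Set $t(\alpha)=\int_0^\alpha\kappa$. Integrating (4.1) over $y$, we find for $t$ near zero that
$$E_0(e^{tX_1}\mid X_0=x)=e^{a(t)+b(t)x}. \tag{4.3}$$
The smooth functions $a$ and $b$ are determined by $\psi$ and $\lambda_0$, with $b(t(\alpha))=\alpha-t(\alpha)$ and $b'(t(\alpha))=\lambda_\alpha$. For almost every $x$, equation (4.3) holds for all rational $t$ near zero, and so for all $t$ near zero. Hence it determines $Q_0$, and by (4.1) the model. If $\lambda_0=0$, then $b=0$, and the $X_j$ are independent.

Let $\lambda_0\ne0$. Symmetric laws satisfying (4.3) are known from Bar-Lev, Bshouty, Enis, Letac, Lu and Richards [1] and Darolles, Gourieroux and Jasiak [5]. We include a short argument. The joint cumulant function
$$\Psi(t_0,t_1)=\log E_0e^{t_0X_0+t_1X_1}=a(t_1)+\psi(t_0+b(t_1))$$
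is symmetric. Denote its partial derivatives by subscripts, and define the variance function $V$ by $\psi''=V(\psi')$. Then $\Psi_{00}=V(\Psi_0)$ and $\Psi_{01}=b'(t_1)V(\Psi_0)\ne0$ near the origin. Hence
$$\partial_0\partial_1\log|\Psi_{01}|=\partial_1V'(\Psi_0)=V''(\Psi_0)\Psi_{01}.$$
By symmetry, $V''(\Psi_0)=V''(\Psi_1)$. The Hessian of $\Psi$ is nonsingular, so $(\Psi_0,\Psi_1)$ ranges over an open set. Thus $V''$ is constant.

Morris [17] shows that a natural exponential family with quadratic variance function is, up to an affine transformation, one of the five listed or a generalized hyperbolic secant family. The latter has support $\mathbb R$. The tilted conditional variance $a''(t)+b''(t)x$ is nonnegative, so such a support forces $b''=0$. Then $\lambda$ is constant, hence $\psi''$ is constant, and the family is normal. This excludes the sixth case.

For existence, take for $p_{20}$ the following classical symmetric laws with positive densities.

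- *Normal:* a correlated bivariate normal law.
- *Poisson:* the law of $(Y_0+Y,Y_1+Y)$, with independent Poisson variables and $Y_0$, $Y_1$ of equal mean.
- *Gamma with shape $\gamma$:* given a negative binomial $Y$ of order $\gamma$, two independent gamma variables with shape $\gamma+Y$ and a common scale.
- *Binomial:* a sum of independent copies of a dependent exchangeable Bernoulli pair.
- *Negative binomial:* given a gamma variable $Y$, two independent Poisson variables with mean $Y$.

Each satisfies (4.3) with $0<|b'(0)|<1$. The density proportional to $p_{20}(x,y)e^{t(x+y)}$ then has marginals $p_\alpha$ with $\alpha=t+b(t)$. Near zero this is a change of parameter, and (4.1) holds.

It remains to check Assumption 1. The envelope exists because we are in the interior of an exponential family. The conditional cumulants are affine in $x$, so $Q$ maps $x^j$ to $\lambda^jx^j$ plus terms of lower degree. Since $Q$ is self-adjoint, the orthogonal polynomials are eigenfunctions. They are complete, and so $\|Q\|=|\lambda|<1$. ∎

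Marginal efficiency is not confined to exponential families. We write $\widehat f$ for the Fourier transform of $f$.

**Theorem 6.** *Let $p_\alpha(x)=p(x-\alpha)$, $\alpha\in\mathbb R$, with $p$ an even Lebesgue density bounded by $ce^{-|x|/c}$ for some $c>0$. Let $0<\lambda<1$ and $\kappa=1/(1+\lambda)$. A reversible model with these stationary densities is marginally efficient with $\lambda_0=\lambda$ if and only if*
$$p_{2\alpha}(x,y)=p^\kappa(x-\alpha)\,w(y-x)\,p^\kappa(y-\alpha),$$
*where $w$ is integrable and $\widehat w\,\widehat{p^\kappa}=\widehat{p^{1-\kappa}}$.*

*Proof.* A density of this form satisfies (4.1) with constant $\kappa$. Conversely, let the model be marginally efficient. By symmetry $P_1[\ell^3]=0$, so $\lambda_\alpha$ is constant by (4.2). Then (4.1) reads $p_{2\alpha}(x,y)=p^\kappa(x-\alpha)W(x,y)p^\kappa(y-\alpha)$ for some function $W$. Integration over $y$ gives
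$$\int W(x,y)p^\kappa(y-\alpha)\,dy=p^{1-\kappa}(x-\alpha)$$
for almost all $(x,\alpha)$. Integration over $\alpha$ shows that $W(x,\cdot)$ is integrable. Taking Fourier transforms in $\alpha$, we see that $w_x=W(x,x+\cdot)$ solves $\widehat{w_x}\,\widehat{p^\kappa}=\widehat{p^{1-\kappa}}$. The function $\widehat{p^\kappa}$ is analytic and has isolated zeros. Hence $w_x$ does not depend on $x$. ∎

**Logistic marginals.** Let $p(x)=e^x/(1+e^x)^2$. Then $p^\kappa$ is proportional to the density of the logarithm of a ratio of two independent gamma variables with shape $\kappa$. Multiplying such a gamma variable by an independent $\mathrm{Beta}(1-\kappa,2\kappa-1)$ variable gives a gamma variable with shape $1-\kappa$. So $w$ exists and is proportional to the density of $\log(Y/Y')$, with $Y$ and $Y'$ independent beta variables of this kind.

For $\lambda<1/3$ the density of $\log Y$ is square integrable, so $w$ is bounded, continuous and positive. Then
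$$\iint\frac{p_{20}^2(x,y)}{p(x)p(y)}\,dx\,dy\le\sup w^2\Big(\int p^{2\kappa-1}\Big)^2<\infty .$$
Thus $Q$ is compact and self-adjoint with a positive density, and $\|Q\|<1$. The scores and their derivatives are bounded. Hence Assumptions 1 and 2 hold, and the model is marginally efficient.

**Cauchy marginals.** There is also an example with unknown location, scale and dependence. Let $\varphi_j$ be a stationary random walk on the circle $\mathbb R/\pi\mathbb Z$ with step density proportional to $|\sin\varphi|^{-\beta}$, where $0<\beta<1$. Set $X_j=\xi+\zeta\tan\varphi_j$ and $\alpha=(\xi,\zeta)$, with $\zeta>0$. Then $p_\alpha$ is the Cauchy density with location $\xi$ and scale $\zeta$. Since
$$|\sin(\varphi_1-\varphi_0)|=\pi\,(p_\alpha(X_0)p_\alpha(X_1))^{1/2}\,|X_1-X_0|,$$
we have, off the diagonal,
$$p_{2,\alpha\beta}(x,y)=c_\beta\,(p_\alpha(x)p_\alpha(y))^{1-\beta/2}\,|x-y|^{-\beta}.$$

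The step density is bounded below, so $\|Q\|<1$. The scores for $\alpha$ are bounded and linearly independent, and the score for $\beta$ has a logarithmic singularity. Hence Assumption 1 holds outside a null set. The score for $\alpha$ is
$$(1-\beta)\ell(x)+(1-\beta/2)(\ell(y)-\ell(x)),\qquad \ell=\partial_\alpha\log p_\alpha .$$
By Theorem 2(b), the pairwise estimator is efficient for all three parameters $(\xi,\zeta,\beta)$. The stationarity equation of this chain is the Euler equation solved by Lieb's extremals [14] for the Hardy–Littlewood–Sobolev inequality.

## 5. Remarks

We close with some applications and note what remains open.

**1.** Remark 3 of [18] considers the autoregression $X_j=\vartheta X_{j-1}+\varepsilon_j$, with centered innovations of finite variance and known density $f$. Let $f$ be smooth and Assumption 1 hold. Then $\hat\vartheta_2$ is inefficient at every $\vartheta\ne0$, whatever $f$ is.

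To see this, put $\gamma=-f'/f$. The score $x\gamma(y-\vartheta x)$ has mixed derivative $\gamma'-\vartheta x\gamma''$, which cannot vanish identically. So $\mathcal M=\{0\}$, and splitting requires $\ell=0$. By (2.1) this would give
$$0=E[\sigma e^{itX_1}]=it\widehat f(t)\,E[X_0e^{it\vartheta X_0}]$$
for all $t$. The characteristic function of $X_0$ would then be constant near zero, which is impossible.

For standard normal $f$ we have $I=1/(1-\vartheta^2)$, $I_1=2\vartheta^2/(1-\vartheta^2)^2$ and $\tau=(1+\vartheta^2)/(1-\vartheta^2)$. By (2.5) the efficiency is
$$\frac{(1+\vartheta^2)^2}{1+4\vartheta^2-\vartheta^4},$$
with minimum $4/5$ at $\vartheta^2=1/3$.

**2.** Now let the location and scale of the innovations be unknown as well. Then efficiency of $\hat\vartheta_2$ at a single point with $\vartheta\ne0$ characterizes the normal density.

The scores are $(c_1+c_2x+c_3\varepsilon)\gamma(\varepsilon)-c_3$ with $\varepsilon=y-\vartheta x$, where $\gamma$ refers to the true innovation density. The space $\mathcal L$ contains the location and scale scores of the stationary law. So splitting requires $\dim\mathcal M\ge2$, and some nonzero additive score has $c_3=0$. Its mixed derivative gives
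$$c_2\gamma'(\varepsilon)-\vartheta(c_1+c_2x)\gamma''(\varepsilon)=0\quad\text{for all }x,\varepsilon .$$
This forces $\gamma''=0$. Conversely, for normal $f$ the space $\mathcal L$ consists of the centered polynomials of degree at most two and is invariant under $C$, and $\dim\mathcal M=2$. This recovers the efficiency found in [6].

**3.** Suppose the inter-arrival times are informative about the whole parameter, in the sense that $r_\vartheta$ has a nonsingular information matrix. Then every nonzero score depends on $u$, and $\mathcal M=\{0\}$. Hence $\hat\vartheta_3$ is efficient only where $\ell=0$.

**4.** Let $E$ be finite, and let $Q$ be a positive transition matrix for which $C$ has simple eigenvalues. Reversibility is not needed. By Theorem 2 and (2.4), a one-parameter Model Q with $\ell\ne0$ is marginally efficient exactly when its score is everywhere of the form $Af$, with $f$ an eigenfunction of $C$. Near $Q$ this describes $|E|-1$ smooth line fields on the set of transition matrices. So exactly $|E|-1$ such models pass through $Q$, locally and up to reparametrization.

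**5.** In a marginally efficient model the marginal and the conditional Kullback–Leibler information have the same critical points under arbitrary misspecification. Let $P'$ have a density and equal state marginals, and let $\sigma$ and $\ell$ be $P'$-integrable. The term $g(x)-g(y)$ in Theorem 2(b) then has mean zero, by clipping and dominated convergence. Hence
$$P'[\sigma+\ell]=(I+I_1)I^{-1}P'[\sigma].$$

**6.** In a product model the score for $\alpha$ lies in the range of $A$. By (2.3) it is orthogonal to every score that leaves the stationary law unchanged. Keeping the odds ratios and $R$ fixed therefore gives a least favorable submodel for the semiparametric model of [12] and of Remark 5 in [18], in which only $p_\alpha$ is specified. The maximum likelihood estimator of $\alpha$ in a product model has the semiparametrically efficient influence function when the product model is correct. By Theorem 3 its local target is still the true $\alpha$ when only the stationary law is correct.

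**7.** Theorems 1–3 need neither reversibility nor a restriction on the dimension. The explicit classifications in Theorems 5 and 6 need both, and we do not know their analogues for nonreversible chains. Transition densities with zeros are not covered by our assumptions.
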